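# Noise Tolerance of Quota-Based Prunes for the Median Partition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For suitable dissimilarity measures, the search for a median partition can be restricted to partitions that keep together every pair of objects grouped by a majority of the ensemble. Vega-Pons and Avesani observed that the median may then degenerate into one cluster, and asked whether a larger quota $q$ gives a better trade-off. For every $q\in[1/2,1)$ we construct a metric that allows the $q$-quota prune on every finite set. We then determine, up to a constant factor, how much uniform label noise such a prune can tolerate. Let the inputs be independent noisy copies of a partition into equal clusters, each label being redrawn with probability at most $1/32$. Let $\lambda$ be the expected number of redrawn labels per cluster. If $\lambda\ge 20/(1-q)$, then under *every* measure that allows the prune, the unique median of a large enough ensemble is almost surely the one-cluster partition. This holds even when the quota rule itself returns the true partition. If $\lambda\le 1/(64(1-q))$, the unique median of a large enough ensemble under our metric is almost surely the true partition.

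**Keywords:** Clustering ensemble, median partition, quota rule, search space reduction, lattice metric, label noise.

## 1 Introduction

A clustering ensemble method summarizes several partitions of a dataset by a single one. Let $X$ be a set of $n$ objects and $\mathbb P_X$ the set of its partitions. An *ensemble* is a finite sequence $\mathbb P=(P_1,\dots,P_m)$ of partitions of $X$, with repetitions allowed. Given a dissimilarity measure $d$, a *median partition* is any

$$P^*\in\arg\min_{P\in\mathbb P_X}\sum_{i=1}^m d(P,P_i).\tag{1}$$

Since $\mathbb P_X$ is very large, it is useful to know in advance which objects a median keeps together. For the Mirkin distance, Régnier [1] showed that medians respect the pairs grouped by all inputs. For the lattice metric, Leclerc [2] showed that they respect the pairs grouped by a majority, and his theorem covers all finite upper semimodular lattices. Barthélemy and Leclerc [3] survey this theory. Two-thirds majorities appear in the data reduction of Betzler et al. [4] for the Mirkin distance, under additional conditions on the instance.

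Vega-Pons and Avesani [5] gave a sufficient condition on $d$ for the majority prune and obtained very large reductions of the search space. They also found that chains of majority pairs can force a useless median with one cluster. They suggested quotas such as $2/3$ or $3/4$ as a compromise, and asked which measures allow them.

A basic test of such a compromise is whether the median recovers a true partition from many noisy copies. Positive results of this kind, without any quota requirement, are given by Topchy et al. [6], Jain [7] and Zhou et al. [8].

In this paper we show that every quota $q\in[1/2,1)$ is allowed by a natural metric, but that no fixed quota passes this test at a fixed noise rate on large clusters. For equal clusters and a small uniform noise rate, the best tolerance among all measures that allow the $q$-quota prune is $\Theta(1/(1-q))$ errors per cluster (Corollary 1). The constants do not depend on the number or the size of the clusters. The impossibility half assumes nothing about $d$ except the prune. It uses the convexity of the regions where a scoring rule has a given winner, an idea due to Young [9]. Young and Levenglick [10] used the related consistency axiom to obtain a conflict with Condorcet's principle.

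Section 2 fixes the notation. Section 3 characterizes the rational-valued measures that allow a quota prune, constructs the metrics, and gives criteria for collapse and for recovery. Section 4 applies these criteria to noisy ensembles, and Section 5 concludes.

## 2 Partition Lattice

We write $x\sim_P y$ if $x$ and $y$ share a cluster of $P$, and $P\preceq Q$ if $P$ refines $Q$. The join of $P$ and $Q$ is $P\vee Q$, the number of clusters of $P$ is $|P|$, and the restriction of $P$ to $S\subseteq X$ is $P_S$. The one-cluster partition is $\top=\{X\}$. Square brackets denote the indicator of a statement.

We identify an ensemble with its empirical distribution, so ensembles correspond to the distributions on $\mathbb P_X$ with rational weights. For any distribution $\mu$, put

$$SoD_\mu(P)=\mathbb E_{R\sim\mu}\,d(P,R),\qquad \gamma(xy,\mu)=\Pr_{R\sim\mu}(x\sim_R y).$$

A *median* of $\mu$ is a minimizer of $SoD_\mu$. Unless stated otherwise, $d$ is an arbitrary real function on $\mathbb P_X\times\mathbb P_X$.

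The *$q$-quota rule* $c_q(\mu)$ is the partition of $X$ into the connected components of the graph $\{xy:\gamma(xy,\mu)>q\}$. Throughout,

$$\tfrac12\le q<1,\qquad \eta=1-q,\qquad s=\lfloor 1/\eta\rfloor+1 .$$

Thus $s$ is the least positive integer with $1/s<\eta$.

**Definition 1.** *A measure $d$ allows the $q$-prune if every median $P^*$ of every ensemble $\mathbb P$ satisfies $c_q(\mathbb P)\preceq P^*$.*

The *lattice metric* is $\delta(P,R)=|P|+|R|-2|P\vee R|$. It is the least number of merges of two clusters and splits into two clusters that turn $P$ into $R$ [2,5].

Let $G(P,R)$ be the bipartite multigraph with the clusters of $P$ on one side and those of $R$ on the other. Each object is an edge joining its two clusters. Let $r(S)$ be the number of edges in a spanning forest of the edge set $S$. The components formed by these edges correspond to the clusters of $P_S\vee R_S$, so

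$$\delta(P_S,R_S)=2r(S)-|P_S|-|R_S|.\tag{2}$$

The following example shows that chains can determine the median without appearing in the quota rule.

*Example 1.* Let $X=\{1,2,3,4\}$ and consider

$$\mathbb P'=(1|234,\ \ 12|34,\ \ 123|4),\qquad \mathbb P''=(2|134,\ \ 12|34,\ \ 124|3).$$

The majority pairs of $\mathbb P'$ are $12,23,34$, and those of $\mathbb P''$ are $12,14,34$. If $d$ allows the $1/2$-prune, then $\top$ is the unique median of each ensemble. Adding the two objectives shows that $\top$ is the unique median of their union. Yet the only majority pairs of the union are $12$ and $34$.

## 3 Methods

### 3.1 Prune of the search space based on a $q$-quota rule

The m-atomic condition of [5] compares a partition with one competitor, obtained by merging two clusters. We allow a weighted combination of competitors.

**Definition 2.** *A measure $d$ is $q$-atomic if, for every $P$ and every pair $x\not\sim_P y$, there are numbers $a_Q\ge0$ such that*

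$$\sum_{Q\in\mathbb P_X}a_Q\bigl(d(Q,R)-d(P,R)\bigr)\le q-[x\sim_R y]\quad\text{for all }R\in\mathbb P_X.\tag{3}$$

A standard duality argument shows that this is the right condition.

**Proposition 1.** *If $d$ is $q$-atomic, every median of every distribution $\mu$ is coarser than $c_q(\mu)$. In particular, $d$ allows the $q$-prune. Conversely, a rational-valued measure that allows the $q$-prune is $q$-atomic.*

*Proof.* Suppose that a median $P$ of $\mu$ separates $x$ and $y$. The left side of (3) has nonnegative expectation under $\mu$, so $\gamma(xy,\mu)\le q$.

For the converse, fix $P$ and $x\not\sim_P y$. Consider the cone of vectors $(\mu_R)$ defined by

$$\mu_R\ge0\ \text{ for all }R,\qquad \sum_R\mu_R\bigl(d(Q,R)-d(P,R)\bigr)\ge0\ \text{ for all }Q.$$

This cone is rational, so it is generated by integer vectors. Each nonzero integer vector in it is an ensemble with median $P$. Hence the linear form $\sum_R\mu_R(q-[x\sim_R y])$ is nonnegative on the cone. By Farkas' lemma it is a nonnegative combination of the defining forms, which gives (3). □

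**Definition 3.** *For $0<p\le1$, let $S\subseteq X$ contain each object independently with probability $p$. The sampled lattice metric is*

$$\delta_p(P,R)=\mathbb E_S\,\delta(P_S,R_S).$$

This is a metric, because it is an average of pseudometrics and $S=X$ has positive probability. We have $\delta_1=\delta$. As $p\to0$, the ratio $\delta_p/p^2$ tends to the Mirkin distance, the number of pairs grouped by exactly one of the two partitions.

**Proposition 2.** *Let*

$$p=\frac{4\eta}{1+2\eta}.\tag{4}$$

*Then $\delta_p$ is $q$-atomic, and hence allows the $q$-prune, on every finite set $X$.*

The quotas $1/2$, $2/3$ and $3/4$ correspond to $p=1$, $4/5$ and $2/3$.

*Proof.* Let $x\in A$ and $y\in B$, where $A\ne B$ are clusters of $P$. We use three competitors: $P^x$ moves $x$ to $B$, $P^y$ moves $y$ to $A$, and $P^\vee$ merges $A$ and $B$. Empty clusters are discarded. Fix $R$ and put

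$$U=\delta(P^x_S,R_S)+\delta(P^y_S,R_S)-2\delta(P_S,R_S),\qquad V=\delta(P^\vee_S,R_S)-\delta(P_S,R_S).$$

Condition on $S'=S\setminus\{x,y\}$, and let $u,v$ be the conditional expectations of $U,V$. With $\alpha=(1-p)/p^2$, we claim that

$$\alpha u+v\le\begin{cases}-1&\text{if }x\sim_R y,\\ 4\alpha p+1&\text{otherwise.}\end{cases}\tag{5}$$

Moving an object changes $\delta$ by at most $2$, and has no effect if the object is not in $S$. A merge changes $\delta$ by at most $1$. Thus $u\le4p$ and $v\le1$, which proves the second line.

Now suppose that $x,y$ lie in one cluster $C$ of $R$. If $A$ or $B$ misses $S$, then $V=0$. Otherwise, $V=-1$ if the edges of $S$ connect $A$ to $B$ in $G(P,R)$, and $V=1$ if they do not.

Let $h_x,h_y,h_{xy}$ be the values of $\delta(P_S,R_S)$ when $S$ is $S'\cup\{x\}$, $S'\cup\{y\}$, $S'\cup\{x,y\}$, respectively. Moving $x$ turns it into an edge parallel to $y$, and vice versa. Duplicating an edge does not affect (2). Therefore $U=h_y-h_x$ when only $x$ is sampled, and $U=h_x-h_y$ when only $y$ is sampled. These two contributions cancel. Also $U=0$ when neither is sampled, so by (2),

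$$u=p^2(h_x+h_y-2h_{xy})=p^2\bigl(2(r_x+r_y-2r_{xy})+e\bigr).$$

Here $r_x,r_y,r_{xy}$ are the increases of $r(S')$ caused by adding $x$, $y$, or both, and $e\in\{0,1,2\}$ counts how many of $A,B$ miss $S'$. We distinguish three cases, according to the components of the graph with edge set $S'$.

(i) *$A$ and $B$ are connected.* Then $e=0$ and $r_x=r_y=r_{xy}$. Hence $u=0$ and $v=-1$.

(ii) *$A$ and $B$ are not connected, but $C$ is connected to one of them, say $B$.* Then $r_y=0$, $r_x=r_{xy}=1$, and $e=[A\cap S'=\emptyset]$. We have $V=-1$ if $x\in S$, and $V=1-e$ otherwise. Hence

$$\alpha u+v=(1-p)(e-2)-p+(1-p)(1-e)=-1.$$

(iii) *$A,B,C$ lie in three different components.* Then $r_x=r_y=1$ and $r_{xy}=2$. Both $A$ and $B$ meet $S$ with probability $p^e$, and they become connected with probability $p^2$. Hence

$$\alpha u+v=(1-p)(e-4)+p^e-2p^2.$$

This equals $-1-2(1-p)^2$ for $e\in\{0,1\}$, and $-1-(1-p)^2$ for $e=2$.

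This proves (5). Average over $S'$ and divide by $4\alpha p+2$. Since

$$\frac{4\alpha p+1}{4\alpha p+2}=\frac{4-3p}{4-2p}=q,$$

we obtain (3). □

For $q\ge3/4$, the quota in Proposition 2 is the best that holds for all $n$.

**Proposition 3.** *Let $q\ge3/4$, let $p$ be given by (4), and let $1/2\le q'<q$. For all sufficiently large $n$, the metric $\delta_p$ does not allow the $q'$-prune.*

*Proof.* Take $P=\{A,B\}$ with $|A|=\lfloor n/2\rfloor$, and let $x\in A$, $y\in B$. Give weight $\eta$ to $P$, weight $(1+2\eta)/4$ to each of $P^x,P^y$, and weight $1/2-2\eta$ to $\top$. Then $\gamma(xy)=q$.

The $q'$-prune keeps together each of $A\setminus\{x\}$, $B\setminus\{y\}$ and $\{x,y\}$. This leaves at most five candidates: $P^x$, $P^y$, $\top$, the partition $Z$ into these three sets, and $Z'=\{\{x,y\},X\setminus\{x,y\}\}$. With $b=2p-p^2$, the distances have the following limits as $n\to\infty$.

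| | to $P$ | average to $P^x,P^y$ | to $\top$ |
|---|---|---|---|
| $P$ | $0$ | $2p$ | $1$ |
| $P^x$ or $P^y$ | $2p$ | $b$ | $1$ |
| $\top$ | $1$ | $1$ | $0$ |
| $Z$ | $2p+p^2$ | $b$ | $1+b$ |
| $Z'$ | $1+b$ | $1+b$ | $b$ |

By (4), the first three rows all have weighted sum $1/2+2\eta$. The last two rows dominate the second and the third, respectively. Increase the weight of $P$ slightly, normalize, and approximate the weights by rationals. We obtain an ensemble with $\gamma(xy)>q'$ in which, for large $n$, the partition $P$ beats all five candidates. □

### 3.2 Collapse of the median under a quota prune

**Definition 4.** *A distribution $\nu$ is $\theta$-linked if the graph $\{xy:\gamma(xy,\nu)\ge1-\theta\}$ on $X$ is connected.*

**Proposition 4.** *Let $\mu=(1-\kappa)\mu'+\kappa\mu''$, where $\mu'$ is a finite mixture of $\theta$-linked distributions, $\mu''$ is any distribution, $\kappa\ge0$ and $\theta+\kappa<\eta$. Then $\top$ is the unique median of $\mu$ under every measure that allows the $q$-prune. The same holds throughout a neighborhood of $\mu$ that does not depend on the measure.*

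*Proof.* Write $\mu'$ as a mixture of $\theta$-linked distributions $\nu_j$. Then $\mu$ is a mixture of the distributions $(1-\kappa)\nu_j+\kappa\mu''$. These are $(\theta+\kappa)$-linked, so their quota rule is $\top$.

The condition $c_q(\nu)=\top$ is open in the simplex of distributions, and every point of the simplex is a convex combination of arbitrarily close rational points. Hence $\mu$ is a mixture of ensembles $\nu$ with $c_q(\nu)=\top$. For each of them, the prune gives

$$SoD_\nu(\top)<SoD_\nu(Q)\quad\text{for all }Q\ne\top.$$

These inequalities are linear in $\nu$, so they hold for $\mu$.

Finally, fix $0<\tau<\eta-\theta-\kappa$. Every distribution close enough to $\mu$ is at least $(1-\tau)\mu$ in each coordinate. It therefore satisfies the hypothesis with $\kappa$ increased by at most $\tau$. □

A first consequence concerns *invariant* measures, which are unchanged when the same permutation of $X$ is applied to both arguments.

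**Proposition 5.** *Let $d$ be invariant and allow the $q$-prune. Let $R=\{C,C'\}$ with $|C|,|C'|\ge s$. If $P\ne\top$ has a cluster containing at least $s-1$ objects from each of $C$ and $C'$, then $d(\top,R)<d(P,R)$.*

*Proof.* In that cluster choose $x_1,\dots,x_{s-1}\in C$ and $y_1,\dots,y_{s-1}\in C'$. For $0\le i<s$, obtain $R_i$ from $R$ by exchanging $x_j$ with $y_j$ for all $j\le i$. These exchanges preserve $P$ and $\top$, so $d(P,R_i)=d(P,R)$ and $d(\top,R_i)=d(\top,R)$.

Let $z\in C$ and $z'\in C'$ be any objects that were not chosen. In each of the sequences

$$z',x_1,\dots,x_{s-1},z\qquad\text{and}\qquad z,y_1,\dots,y_{s-1},z',$$

two consecutive objects are separated by exactly one $R_i$. The ensemble $(R_0,\dots,R_{s-1})$ is thus $1/s$-linked, and $\top$ is its unique median. □

For example, take $q=3/4$ and a partition $P$ into two large equal clusters. Moving just four objects from one cluster to the other gives a partition that is closer to $\top$ than to $P$. The Mirkin distance, the variation of information and the transfer distance all violate Proposition 5 for large $n$, whatever the fixed quota. We claim no novelty for the Mirkin case; see [3].

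### 3.3 Recovery under the sampled lattice metric

We first bound the slack in the triangle inequality by a sum over the clusters of $P$ that $R$ alters.

**Proposition 6.** *Let $P,Q,R$ be partitions of a finite set, and let $T$ be a spanning forest of $G(P,Q)$. Let $F\subseteq T$ consist of the edges in trees with at least two edges. Then $|F|\le2\delta(P,Q)$ and*

$$\delta(Q,R)-\delta(P,R)\ge\delta(P,Q)-2\sum_{A\in P\setminus R}|F\cap A|.\tag{6}$$

*Proof.* By (2), a tree with $j$ edges contributes $j-1$ to $\delta(P,Q)$. The first claim follows from $j\le2(j-1)$ for $j\ge2$.

Let $W_P$ be the space of real functions on the objects that are constant on each cluster of $P$. Then $\dim W_P=|P|$ and $W_P\cap W_Q=W_{P\vee Q}$. Let $\mathcal D$ be the set of clusters of $P$ that belong to neither $Q$ nor $R$. The space $W_{P\vee Q}+W_{P\vee R}$ contains the indicator of every other cluster of $P$. Therefore

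$$|P\vee Q|+|P\vee R|-|P\vee Q\vee R|\ge|P|-|\mathcal D|.\tag{7}$$

Suppose that $f\in W_{Q\vee R}$ is constant on $T\cap A$ for each $A\in\mathcal D$. It is already constant on the other clusters of $P$ and on all clusters of $Q$. Hence it is constant on each tree of $T$. Every object shares its $Q$-cluster with an edge of $T$, so $f\in W_{P\vee Q}$. Counting the linear conditions imposed on $f$ gives

$$|P\vee Q\vee R|\ge|Q\vee R|-\sum_{A\in\mathcal D}\bigl(|T\cap A|-1\bigr).\tag{8}$$

Adding (7) and (8), we get

$$\delta(P,Q)+\delta(P,R)-\delta(Q,R)=2\bigl(|P|+|Q\vee R|-|P\vee Q|-|P\vee R|\bigr)\le2\sum_{A\in\mathcal D}|T\cap A|.$$

A tree with one edge corresponds to a common cluster of $P$ and $Q$. Thus $T\cap A=F\cap A$ for $A\in\mathcal D$, and (6) follows. □

A labeling $\ell:X\to\{1,\dots,k\}$ defines the partition of $X$ into its nonempty label classes.

**Proposition 7.** *Let $P=\{A_1,\dots,A_k\}$, and let $\ell_0$ give label $c$ to $A_c$. Let $\mu$ be the law of the partition defined by a random labeling $\ell:X\to\{1,\dots,k\}$ with*

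$$\mathbb E\,|A_c\,\triangle\,\ell^{-1}(c)|\le t\ \text{ for all }c,\qquad \Pr(\ell(z)\ne\ell_0(z))\le\beta\ \text{ for all }z.$$

*Then, under $\delta_p$, every partition $Q$ satisfies*

$$SoD_\mu(Q)-SoD_\mu(P)\ge(1-4pt-16\beta)\,\delta_p(P,Q).$$

*In particular, $P$ is the unique median if $4pt+16\beta<1$.*

No independence is assumed, so this also applies to a fixed ensemble.

*Proof.* Fix an order on $X$. For $S\subseteq X$, let $T(S)$ be the greedy spanning forest of $S$ in $G(P,Q)$: an edge of $S$ is kept if the earlier edges of $S$ do not connect its ends. Obtain $F(S)$ by deleting the one-edge trees, and put $w_c(S)=|F(S)\cap A_c|$. We claim that

$$w_c(S\cup\{z\})\le w_c(S)+2\,[z\in F(S\cup\{z\})].\tag{9}$$

This is trivial if $z\in S$. Otherwise, note that $T(S\cup\{z\})\subseteq T(S)\cup\{z\}$. So any edge other than $z$ in $F(S\cup\{z\})\setminus F(S)$ was a one-edge tree of $T(S)$ and is adjacent to $z$ in the new forest. Such an edge exists only if $z\in F(S\cup\{z\})$, and at most one such edge is incident with $A_c$. Counting $z$ as well proves (9).

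Now let $S$ be the sample of Definition 3, independent of $\ell$. By (9),

$$\mathbb E\bigl(w_c(S)[z\in S]\bigr)=p\,\mathbb E\,w_c(S\cup\{z\})\le p\,\mathbb E\,w_c(S)+2\Pr(z\in F(S)).\tag{10}$$

Put $E_c=A_c\triangle\ell^{-1}(c)$. Then $\sum_z\Pr(z\in E_c)\le t$ for each $c$, and $\sum_c\Pr(z\in E_c)\le2\beta$ for each $z$. Multiply (10) by $\Pr(z\in E_c)$ and sum over $c$ and $z$. Using the first claim of Proposition 6, we obtain

$$\mathbb E\sum_c w_c(S)\,|S\cap E_c|\le(pt+4\beta)\,\mathbb E|F(S)|\le2(pt+4\beta)\,\delta_p(P,Q).\tag{11}$$

Let $R$ be the partition defined by $\ell$. If $S\cap E_c=\emptyset$, then $A_c\cap S$ is empty or a cluster of $R_S$. Hence (6) gives

$$\delta(Q_S,R_S)-\delta(P_S,R_S)\ge\delta(P_S,Q_S)-2\sum_c w_c(S)\,|S\cap E_c|.$$

Take expectations and apply (11). □

## 4 Results on Noisy Ensembles and Discussion

We use a standard model of label noise; compare [6,8]. Let $k\ge2$ and $0<\varepsilon\le1$. An *$\varepsilon$-noisy copy* of a labeling $\ell_0:X\to\{1,\dots,k\}$ selects each object independently with probability $\varepsilon$. The labels of the selected objects are then redrawn independently and uniformly from $\{1,\dots,k\}$. Let $\mu_\varepsilon$ be the law of the resulting partition, and put $\lambda=\varepsilon n/k$.

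### 4.1 Analysis by increasing the noise

**Proposition 8.** *Let $\ell_0$ be any labeling with labels in $\{1,\dots,k\}$, and suppose that $\lambda\ge20/\eta$. Then $\mu_\varepsilon$ satisfies the hypothesis of Proposition 4. In particular, $\top$ is its unique median under every measure that allows the $q$-prune.*

*Proof.* Put $L=\lfloor4/\eta\rfloor+1$. Then $4/L<\eta$ and $L\le5/\eta$, so $\varepsilon n\ge4kL$. Let $N$ be the set of selected objects. By Chebyshev's inequality,

$$\Pr(|N|<3kL)\le\frac{16}{\varepsilon n}\le\frac2L.$$

It therefore suffices to fix $N$, of size $M\ge3kL$, and to show that the conditional law is a mixture of $2/L$-linked distributions.

*Arranging the labels on a cycle.* For every vector $(n_1,\dots,n_k)$ of nonnegative integers with sum $M$, we fix a cyclic word $w:\mathbb Z_M\to\{1,\dots,k\}$ that has $n_c$ occurrences of each $c$ and satisfies:

(i) among any $L$ consecutive pairs of adjacent positions, at most two carry different labels;

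(ii) if $n_c\ge L$, then positions $(c-1)L,\dots,cL-1$ all carry label $c$.

To build $w$, cut the $n_c$ copies of each label into *long* pieces of length $L$ and at most one *short* piece, of length less than $L$. There are more than $M/L-k\ge2k$ long pieces. Begin the word with $k$ slots of length $L$. Put a long piece of label $c$ in slot $c$ whenever $n_c\ge L$, and then fill the vacant slots with other long pieces. At least $k$ long pieces remain. Append the short pieces, each followed by a long one, and then any remaining pieces.

Property (ii) holds by construction. No two short pieces are adjacent on the cycle, so any two consecutive pieces have total length greater than $L$. This gives (i).

*Decomposing the law.* For a bijection $\pi:N\to\mathbb Z_M$, define a distribution $\nu_\pi$ as follows. Draw $(n_1,\dots,n_k)$ as the label counts of $M$ independent uniform labels, and take the corresponding word $w$. Independently draw $J$ uniformly from $\{0,\dots,L-1\}$. Give each $z\in N$ the label $w(\pi(z)+J)$, and keep the original labels outside $N$.

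If $\pi$ is uniformly random, the labeling of $N$ is uniform among the labelings with the drawn counts. Hence the average of the $\nu_\pi$ is exactly the conditional law given $N$.

*Each $\nu_\pi$ is linked.* By (i), two objects of $N$ in adjacent positions are separated with probability at most $2/L$. These pairs connect $N$. By (ii), an object outside $N$ with label $c$ is separated from $\pi^{-1}((c-1)L)$ only if $n_c<L$. The variable $n_c$ is binomial with mean $M/k\ge3L$, so Chebyshev's inequality gives

$$\Pr(n_c<L)\le\frac{9k}{4M}\le\frac{3}{4L}.$$

Thus $\nu_\pi$ is $2/L$-linked. □

We can now state the main result.

**Corollary 1.** *Let $\ell_0$ define a partition $P$ into $k\ge2$ clusters of size $n/k$. Let $0<\varepsilon\le1/32$ and $1/2\le q<1$.*

*(a) If $\lambda\ge\dfrac{20}{1-q}$, then $\top$ is the unique median of $\mu_\varepsilon$ under every measure that allows the $q$-prune.*

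*(b) If $\lambda\le\dfrac1{64(1-q)}$, then $P$ is the unique median of $\mu_\varepsilon$ under the metric $\delta_p$ given by (4), which allows the $q$-prune.*

*Almost surely, the same conclusions hold for the first $m$ members of a sequence of independent noisy copies, for all sufficiently large $m$.*

*Proof.* Part (a) is Proposition 8. For (b), Proposition 7 applies with $t=2\lambda(1-1/k)$ and $\beta=\varepsilon(1-1/k)$. Since $p<4\eta$,

$$4pt+16\beta<32\eta\lambda+16\varepsilon\le1.$$

The empirical distributions converge to $\mu_\varepsilon$ almost surely. Conclusion (a) holds near $\mu_\varepsilon$ by Proposition 4. Conclusion (b) holds near $\mu_\varepsilon$ because it consists of finitely many strict linear inequalities. □

The collapse in (a) need not be visible in the quota rule. If $\varepsilon<\eta/2$, pairs inside a true cluster have $\gamma\ge1-2\varepsilon>q$, and all other pairs have $\gamma\le2\varepsilon<q$. Hence $c_q(\mu_\varepsilon)=P$. The reduced search space consists of the true partition and its coarsenings, and every measure that justifies this reduction selects $\top$ from it.

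For two large clusters, the tolerance of $\delta_p$ can be computed exactly.

*Example 2.* Take two equal clusters, fix $q$ and $\lambda>0$, and let $n\to\infty$. Eventually $c_q(\mu_\varepsilon)=P$, so by Propositions 1 and 2 the only possible medians are $P$ and $\top$. With probability tending to one, $S$ contains correctly labeled objects from both clusters. In that event $\delta(\top_S,R_S)=1$, while $\delta(P_S,R_S)$ is $2$ if $S$ contains a mislabeled object and $0$ otherwise. The number of such objects is binomial with parameters $n$ and $p\lambda/n$. Therefore

$$SoD_{\mu_\varepsilon}(\top)\to1,\qquad SoD_{\mu_\varepsilon}(P)\to2(1-e^{-p\lambda}).$$

The median switches from $P$ to $\top$ at $\lambda=(\ln2)/p$. This is about $0.69$, $0.87$ and $1.04$ for the quotas $1/2$, $2/3$ and $3/4$.

### 4.2 Analysis by increasing the number of objects

Corollary 1 concerns large samples from one distribution. When $n$ is large compared with the other parameters, collapse occurs for unrelated inputs and for every ensemble size $m\ge s$. For $m<s$, the quota rule is simply the unanimity rule.

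**Proposition 9.** *Let $m\ge s$, and let $\ell_1,\dots,\ell_m:X\to\{1,\dots,k\}$ be arbitrary. Form an ensemble from one $\varepsilon$-noisy copy of each, drawn independently. With probability at least*

$$1-\frac{k^s\exp\bigl(-n(\varepsilon/k)^s\bigr)}{\eta-1/s},$$

*its unique median is $\top$ under every measure that allows the $q$-prune.*

*Proof.* Call a set $I$ of $s$ indices *full* if every vector in $\{1,\dots,k\}^I$ is the vector of noisy labels of some object. Each object receives a given vector with probability at least $(\varepsilon/k)^s$, independently of the other objects. Hence $I$ fails to be full with probability at most $k^s\exp(-n(\varepsilon/k)^s)$.

If $I$ is full, its subensemble is $1/s$-linked, since any two vectors can be joined by changing one coordinate at a time. The empirical distribution of the whole ensemble is the average of those of its subensembles of size $s$. Let $\kappa$ be the fraction of sets $I$ that are not full. Proposition 4 applies whenever $\kappa<\eta-1/s$, and Markov's inequality gives the stated bound. □

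For fixed $q$, $k$ and $\varepsilon$, the failure probability is exponentially small in $n$, uniformly in $m\ge s$.

## 5 Conclusions

Every quota $q\in[1/2,1)$ is allowed by a metric from a family that runs from the lattice metric to the Mirkin distance. Raising the quota does give a trade-off, as suggested in [5], but a limited one. For equal clusters and a small uniform noise rate, the best possible tolerance is $\Theta(1/(1-q))$ errors per cluster, and the sampled lattice metric attains this order. To tolerate a fixed noise rate, $1-q$ must be $O(k/n)$, whatever the dissimilarity measure.

The constants in Corollary 1 are far apart, and we have not determined the optimal one. We also leave open the cost of evaluating $\delta_p$ exactly, although its definition allows estimation by sampling.
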